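# Null Intersection Profiles of Random Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intersection profile of a hypergraph records how often two edges share $j$ nodes. Chodrow proposed testing it against the stub-labeled and vertex-labeled configuration models. We ask which profiles these nulls can themselves produce. Under stub-labeling, for all degree and dimension sequences, the intersection size of two edges of given dimensions is ultra-log-concave and obeys a local limit theorem. When all edges have one dimension $k$, we give its variance in closed form up to an absolute additive constant. Under vertex-labeling there is no constraint on shape: every distribution on $\{0,\dots,k\}$ is a limit of $k$-uniform null profiles. Finally, for $k$-uniform hypergraphs with $m\to\infty$ edges and mean intersection size $\lambda$, the two models agree in total variation when $k-\lambda\ge(1+\varepsilon)\log m$. The constant $1$ cannot be lowered.

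---

Two edges of a hypergraph can overlap in any number of nodes, and the frequencies of these overlaps carry information with no dyadic counterpart. Chodrow [5] called this distribution the *intersection profile*. He compared it to two null models, stub-labeled and vertex-labeled, which both fix the node degrees and edge dimensions. On an email data set the two nulls gave similar profiles, and large intersections were far more common in the data than under either. He also derived an asymptotic formula for the stub-labeled profile when degrees are bounded.

Empirical degrees are often very heterogeneous, and nodes of high degree create intersections by themselves. This raises a question that precedes any particular test: *which intersection profiles can be explained by degrees alone?* For example, could some degree sequence give a null profile with geometric decay, or with two modes?

We show that the answer depends on the labeling. For edges of given dimensions, the stub-labeled null can produce neither shape. Its profile is always log-concave relative to a Poisson law. The vertex-labeled null can approximate any shape, even when all edges have the same dimension. In that uniform case, we also find a condition on the mean of the profile, sharp in the worst case, under which the choice of labeling is immaterial for every statistic.

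### Outline

Section 1 gives definitions and surveys earlier work. Section 2 establishes the shape of the stub-labeled profile, and Section 3 derives its Gaussian approximation. Section 4 shows that vertex-labeled profiles are unrestricted. Section 5 proves the threshold for agreement of the two models. Section 6 lists questions that remain open.

## 1. Hypergraphs, Nulls, and Profiles

A hypergraph $H$ is a multiset of $m$ subsets, called edges, of a set of $n$ nodes. Parallel edges are allowed. We fix a degree sequence $\mathbf d=(d_v)$ and a dimension sequence $\mathbf k=(k_a)$, and always assume that some hypergraph realizes them. The *$k$-uniform case* is that in which every $k_a$ equals $k$.

**Definition 1 (Configuration Models [5, 9]).** The *vertex-labeled model* $\eta$ is the uniform distribution on hypergraphs with these sequences. Let $X$ be a uniformly random $n\times m$ binary matrix with row sums $\mathbf d$ and column sums $\mathbf k$, and regard its columns as sets $\Delta_1,\dots,\Delta_m$. The *stub-labeled model* $\mu$ is the law of the multiset of columns.

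This description of $\mu$ is equivalent to nondegenerate stub-matching [5, Proposition 1]. Unless another model is specified, $\mathbb P$ and $\mathbb E$ refer to $X$.

**Definition 2 (Intersection Profile [5]).** The *conditional profile* $r_{k\ell}(j\mid H)$ is the fraction of pairs of edges of dimensions $k$ and $\ell$ that share exactly $j$ nodes. Its expectation under $\mu$ or $\eta$ is a *null profile*. In the uniform case we drop the subscripts.

If $k_1=k$ and $k_2=\ell$, then by symmetry the stub-labeled null profile is the law of $J=|\Delta_1\cap\Delta_2|$. We write
$$r(j)=\mathbb P(J=j),\qquad \lambda=\mathbb EJ,\qquad \sigma^2=\operatorname{Var}J .$$
Every hypergraph satisfies $\sum_{a<b}|\Delta_a\cap\Delta_b|=\sum_v\binom{d_v}2$. In the uniform case, the data and both nulls therefore have the same mean,
$$\lambda=\sum_v\frac{d_v(d_v-1)}{m(m-1)}.\tag{1}$$

### Earlier Work

For fixed $j,k,\ell$ and bounded i.i.d. degrees, Chodrow [5, Theorem 3] obtains $r(j)\sim j!\binom kj\binom\ell j(c/n)^j$ with an explicit constant $c$. The variable $J$ is also the co-occurrence count in the fixed degree sequence model for bipartite projections. Neal, Domagalski and Sagan [20] describe its law when only one margin is fixed. They note that with both margins fixed it is unknown and has to be simulated. The swap chain used for such simulation is now known to mix rapidly for all margins [10].

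Asymptotic enumeration gives access to such probabilities for sparse, nearly regular, or suitably balanced dense margins [2, 4, 12, 19]. For regular degrees, Cook [6] proves concentration of codegrees in digraphs. Isaev and Zhukovskii [15] prove a local limit theorem for common neighbours in dense regular graphs. Theorems 1–3 below assume neither sparsity nor regularity of the degrees.

The models $\mu$ and $\eta$ coincide when conditioned on having no parallel edges. Dyer et al. [8] bound the $\mu$-probability of that event for regular or sparse degrees. Kraakman and Stegehuis [17] compute the expected number of parallel pairs under unconditioned stub-matching. Such estimates do not control $\eta$, which gives far more weight to hypergraphs with repeated edges. The condensation that we find in Section 5 is analogous to a phase transition in uniform contingency tables [7].

### Stable Polynomials

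A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We use three standard facts [3, 21].

1. The elementary symmetric polynomials $e_d$ are stable.
2. Products of stable polynomials are stable. The coefficient of a given power of one variable in a stable polynomial is stable or zero.
3. A random binary vector with a stable generating polynomial is negatively associated.

For a negatively associated vector $(\xi_v)$, distinct coordinates have nonpositive covariance. Moreover, $\mathbb E\prod_v g_v(\xi_v)\le\prod_v\mathbb Eg_v(\xi_v)$ whenever the $g_v$ are nonnegative and monotone in a common direction. Gurvits [13] used the stability of products of elementary symmetric polynomials to bound the number of matrices with given margins.

**Lemma 1.** *Conditionally on any set of columns of $X$, the entries of each remaining column are negatively associated. In the uniform case, the remaining part of each row is uniformly distributed among binary vectors with the required sum.*

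*Proof.* The remaining columns form a uniform matrix with given margins, so it suffices to treat $X$ itself. We have
$$\sum_X\prod_{v\notin\Delta_1}y_v=[x^{\mathbf d}]\prod_v(x_v+y_v)\prod_{a\ge2}e_{k_a}(x),$$
since the total degree forces $|\Delta_1|=k_1$. This polynomial is stable. Hence $(1-X_{v1})_v$ is negatively associated, and so is $(X_{v1})_v$. The second claim follows from invariance under permutations of columns. ∎

## 2. The Shape of the Stub-Labeled Profile

**Theorem 1.** *For all $\mathbf d$ and $\mathbf k$, the following hold.*

*(a) The law $r$ is ultra-log-concave: its support is an interval, and*
$$r(j)^2\ge\Big(1+\frac1j\Big)\,r(j-1)\,r(j+1)\qquad(j\ge1).$$

*(b) Every nonzero root of $\sum_jr(j)t^j$ has negative real part. Consequently, $J$ is distributed as a sum of independent variables with values in $\{0,1,2\}$.*

*Proof.* We first let the two edges trade dimension. Put $K=k+\ell$ and
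$$R(y,z)=[w_3^{k_3}\cdots w_m^{k_m}]\prod_ve_{d_v}(y,z,w_3,\dots,w_m).\tag{2}$$
The coefficient of $y^az^{K-a}$ counts matrices with column sums $(a,K-a,k_3,\dots,k_m)$. Thus $R$ is nonzero, and hence stable. Since
$$e_d(y,z,w)=e_d(w)+(y+z)e_{d-1}(w)+yz\,e_{d-2}(w),$$
we can write
$$R(y,z)=\sum_j\gamma_j\,(yz)^j(y+z)^{K-2j}.$$
Here $\gamma_j$ counts the choices of $\Delta_3,\dots,\Delta_m$ that leave all residual degrees in $\{0,1,2\}$, with exactly $j$ of them equal to $2$. Those $j$ nodes form $\Delta_1\cap\Delta_2$. The $K-2j$ nodes of residual degree $1$ must be divided between the two edges, so
$$r(j)\propto\gamma_j\binom{K-2j}{k-j}.\tag{3}$$

Next we locate the roots of $\gamma(t)=\sum_j\gamma_jt^j$, by an argument familiar for $\gamma$-polynomials [11]. Let $t\notin(-\infty,0]$, and solve $u+2+1/u=1/t$. Then $u\notin(-\infty,0]$, so $u=y/z$ for some $y,z$ in the upper half-plane. It follows that $(y+z)^K\gamma(t)=R(y,z)\ne0$. Therefore
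$$\gamma(t)=c\,t^{j_0}\prod_{i=1}^h(1+b_it),\qquad c,b_i>0,\quad j_0+h\le D:=\lfloor K/2\rfloor .$$
By (3), $j_0\le\min(k,\ell)$.

(a) By Newton's inequalities, the sequence $\gamma_j\,j!\,(D-j)!$ is log-concave, and its support is an interval. By (3), $j!\,r(j)$ is proportional to the product of this sequence with
$$c_j=\frac{(K-2j)!}{(D-j)!\,(k-j)!\,(\ell-j)!},\qquad0\le j\le\min(k,\ell).$$
For $a=k-j\ge1$ and $b=\ell-j\ge1$, we have
$$\frac{c_j}{c_{j+1}}=\begin{cases}2\big[1-(1-\frac1a)(1-\frac1b)\big],&K\text{ even},\\[2pt]2\big(\frac1a+\frac1b\big),&K\text{ odd}.\end{cases}$$
Both expressions are nondecreasing in $j$. So $c_j$ is log-concave, and hence so is $j!\,r(j)$.

(b) By (3), $\sum_jr(j)t^j$ is a constant multiple of
$$t^{j_0}\,[y^{k-j_0}]\;(1+y)^{K-2j_0-2h}\prod_{i=1}^h\big(y^2+(2+b_it)y+1\big).$$
Suppose that $\operatorname{Re}t\ge0$. The two roots of each quadratic are reciprocals, so their real parts have the same sign. Their sum has negative real part, so that sign is negative. The polynomial in $y$ thus has all $K-2j_0$ of its roots in the open left half-plane. By the Gauss–Lucas theorem, none of its derivatives of order at most $K-2j_0$ vanishes at $0$. Since $0\le k-j_0\le K-2j_0$, the displayed coefficient is nonzero.

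The generating polynomial of $J$ therefore factors into real linear and quadratic polynomials with nonnegative coefficients. Normalizing these factors gives the independent summands. ∎

The factor $1+1/j$ is the one attained by a Poisson law, and it excludes geometric decay over even three consecutive points of the support. Ultra-log-concavity is known to imply Poisson tail bounds [1]. In our setting these can be evaluated from $\mathbf d$ and $\mathbf k$ alone.

**Corollary 1.** *For all integers $j\ge0$, we have $\mathbb P(J\ge j)\le\mathbb E\binom Jj\le\lambda^j/j!$. Suppose that $k\ge\ell$, and let $N_{k\ell}$ count the unordered pairs of edges whose larger dimension is at least $k$ and whose smaller dimension is at least $\ell$. Then*
$$\lambda\le\frac1{N_{k\ell}}\sum_v\binom{d_v}2,$$
*with equality in the uniform case.*

*Proof.* Assume that $\lambda>0$, and consider the law $q(j)=(j+1)r(j+1)/\lambda$. By Theorem 1(a), $q/r$ is nonincreasing on the support of $r$. Any other mass of $q$ lies below that support. So $q$ is stochastically smaller than $r$. For falling factorials this gives
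$$\mathbb E(J)_{i+1}=\lambda\sum_jq(j)(j)_i\le\lambda\,\mathbb E(J)_i,$$
and the first claim follows by induction.

Let $a,b,c$ be distinct with $k_c\ge k_a$, and condition on all edges except $\Delta_a$ and $\Delta_c$. Their symmetric difference is split uniformly at random, and $\Delta_c$ receives the larger share. Hence $\mathbb E|\Delta_c\cap\Delta_b|\ge\mathbb E|\Delta_a\cap\Delta_b|$. By at most two such replacements, each of the $N_{k\ell}$ pairs has mean intersection at least $\lambda$. The sum over all pairs is $\sum_v\binom{d_v}2$. ∎

By Markov's inequality, the $\mu$-probability that $\sum_{i\ge j}r_{k\ell}(i\mid H)\ge x$ is at most $\lambda^j/(j!\,x)$. This gives a conservative test, valid at every size, that requires no sampling.

## 3. Gaussian Approximation

Let $\varphi_{\lambda,\sigma}$ be the normal density with mean $\lambda$ and variance $\sigma^2$. Lebowitz, Pittel, Ruelle and Speer [18] derive limit theorems from roots in the left half-plane and from log-concavity. We use the same two ingredients and prove the rate directly.

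**Theorem 2.** *There is an absolute constant $C$ such that, for all $\mathbf d$ and $\mathbf k$ with $\sigma>0$,*
$$\sup_j|r(j)-\varphi_{\lambda,\sigma}(j)|\le C/\sigma^2 .$$

*Proof.* We may assume that $\sigma$ is large. Let $\chi(\omega)=\mathbb Ee^{i\omega(J-\lambda)}$. A summand of variance $v$ in Theorem 1(b) contributes $-v\omega^2/2+O(v|\omega|^3)$ to $\log\chi$ near $0$. So there is an absolute $\omega_0>0$ such that
$$\big|\chi(\omega)-e^{-\sigma^2\omega^2/2}\big|=O\big(\sigma^2|\omega|^3e^{-\sigma^2\omega^2/4}\big)\qquad(|\omega|\le\omega_0).$$
The right side has integral $O(\sigma^{-2})$. By Fourier inversion, it remains to prove $|\chi(\omega)|=O(\sigma^{-2})$ for $\omega_0\le|\omega|\le\pi$.

Put $r''(j)=r(j+1)-2r(j)+r(j-1)$. These numbers sum to zero, so
$$|1-e^{i\omega}|^2\,|\chi(\omega)|\le\sum_j|r''(j)|=2\sum_jr''(j)_+ .$$
To bound the last sum, consider the log-concave laws $r_h(j)\propto r(j)e^{hj}$ for $|h|\le1$. Tilting changes the probabilities of each summand by a factor of at most $e^2$. The variance of $r_h$ therefore lies between $e^{-4}\sigma^2$ and $e^4\sigma^2$. This variance is the derivative in $h$ of the mean.

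A mode of a unimodal density lies within $\sqrt3$ standard deviations of its mean [16]. After adding an independent uniform variable on $(-\frac12,\frac12)$, this shows that every mode of $r_h$ lies within $16\sigma$ of its mean.

Given $j$, set $h=e^4(|j-\lambda|+17\sigma)/\sigma^2$. If $h\le1$, the modes of $r_h$ lie above $j$ and those of $r_{-h}$ lie below $j$. Hence $r(j)>0$ and $e^{-h}\le r(j+1)/r(j)\le e^h$. Since $r(j-1)\le r(j)^2/r(j+1)$, we obtain
$$r''(j)\le(2\cosh h-2)\,r(j)\le2h^2r(j).$$
These bounds sum to $O(\sigma^{-2})$. If $h>1$, then $|j-\lambda|>\sigma^2/60$, and we use $r''(j)\le r(j-1)+r(j+1)$. These terms sum to $O(\sigma^{-2})$ by Chebyshev's inequality. ∎

In the uniform case the mean is given by (1), and we can also compute the variance. Assume that $m\ge3$ and that some degree lies strictly between $0$ and $m$. Define
$$\pi_v=\frac{2d_v(m-d_v)}{m(m-1)},\qquad a_v=\frac{d_v-1}{m-2},\qquad\theta=\frac{\sum_v\pi_va_v}{\sum_v\pi_v},$$
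and
$$\sigma_0^2=\frac{m-2}{2(m-1)}\sum_v\pi_v\Big[\theta(1-\theta)+\frac{m-2}m(a_v-\theta)^2\Big].\tag{4}$$

**Theorem 3.** *In the uniform case, $|\sigma^2-\sigma_0^2|\le25$. If $\sigma_0>0$, then*
$$\sup_j|r(j)-\varphi_{\lambda,\sigma_0}(j)|\le C'/\sigma_0^2$$
*for an absolute constant $C'$.*

*Proof.* Nodes of degree $0$ or $m$ affect neither variance, so we may assume that every $a_v$ lies in $[0,1]$. Put $J_{ab}=|\Delta_a\cap\Delta_b|$. For $c\ge3$, let $Y_c=J_{1c}-J_{2c}$, and let $\bar Y$ be the average of the $Y_c$.

We first express $\sigma^2$ through these differences. Let $\rho_1=\operatorname{Cov}(J_{12},J_{13})$ and $\rho_0=\operatorname{Cov}(J_{12},J_{34})$, with $\rho_0=0$ if $m=3$. Since $\sum_{a<b}J_{ab}$ is constant,
$$\sigma^2+2(m-2)\rho_1+\tbinom{m-2}2\rho_0=0 .$$
We also have
$$\mathbb EY_3^2=2(\sigma^2-\rho_1),\qquad(m-2)\,\mathbb E\bar Y^2=\mathbb EY_3^2+2(m-3)(\rho_1-\rho_0).$$
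Eliminating $\rho_0$ and $\rho_1$ gives
$$\sigma^2=\frac{m-2}{2(m-1)}\Big[\mathbb EY_3^2+\frac{m-2}m\,\mathbb E\bar Y^2\Big].\tag{5}$$

Let $S$ be the symmetric difference of $\Delta_1$ and $\Delta_2$, and let $N=|S|$. Then $\mathbb P(v\in S)=\pi_v$, and $A:=\mathbb EN=\sum_v\pi_v$. Both $Y_3$ and $\bar Y$ have the form
$$\sum_{v\in\Delta_1\setminus\Delta_2}c_v-\sum_{v\in\Delta_2\setminus\Delta_1}c_v,$$
with $c_v=X_{v3}$ and $c_v=a_v$ respectively. Given $\Delta_3,\dots,\Delta_m$, the set $\Delta_1\setminus\Delta_2$ is a uniformly random half of $S$. The conditional second moment is therefore $\frac N{N-1}\sum_S(c_v-\bar c)^2$, where $\bar c$ is the average over $S$. Up to an error in $[0,\frac12]$, this equals
$$\sum_{v\in S}(c_v-\theta)^2-\frac{T(c)^2}N,\qquad T(c)=\sum_{v\in S}(c_v-\theta).\tag{6}$$
We interpret these quantities as zero when $N=0$.

Given $\Delta_1$ and $\Delta_2$, the variables $X_{v3}$ for $v\in S$ have means $a_v$ and nonpositive covariances, by Lemma 1. The first term of (6) thus has expectation $A\theta(1-\theta)$ in the case of $Y_3$, and $\sum_v\pi_v(a_v-\theta)^2$ in the case of $\bar Y$. These are the two terms of (4). Lemma 1 also gives
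$$\mathbb E\big[T(X_{\cdot3})^2\mid\Delta_1,\Delta_2\big]\le T(a)^2+N/4 .$$
It now suffices to show that $\mathbb E[T(a)^2/N]\le24$.

Take fixed weights $c_v\ge0$, and condition $\sum_{v\in\Delta_2\setminus\Delta_1}c_v$ on $\Delta_1$. Its conditional mean is $\sum_{v\notin\Delta_1}c_vd_v/(m-1)$. By Lemma 1, the variance of this conditional mean and the expected conditional variance are each at most $\frac12\sum_v\pi_vc_v^2$. Treating $\Delta_1\setminus\Delta_2$ in the same way yields
$$\operatorname{Var}\sum_{v\in S}c_v\le4\sum_v\pi_vc_v^2 .$$
For signed weights, splitting into positive and negative parts gives this bound with $8$ in place of $4$. Hence $\operatorname{Var}N\le4A$. Since $\mathbb ET(a)=0$, we also get $\mathbb ET(a)^2\le8A$. Using $|T(a)|\le N$ and Chebyshev's inequality,
$$\mathbb E\frac{T(a)^2}N\le\frac{8A}{A/2}+\frac A2\,\mathbb P\Big(N<\frac A2\Big)\le16+8 .$$

With (5), this proves the variance estimate. For $\sigma_0\ge10$, replacing $\sigma$ by $\sigma_0$ in Theorem 2 changes the density by $O(\sigma_0^{-3})$. For $\sigma_0<10$, the last claim holds after enlarging $C'$. ∎

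## 4. The Vertex-Labeled Profile

Theorem 1 has no analogue under vertex-labeling.

**Theorem 4.** *Let $k\ge1$, let $\rho$ be any probability distribution on $\{0,\dots,k\}$, and let $\varepsilon>0$. There is a degree sequence whose $k$-uniform vertex-labeled model satisfies*
$$\mathbb E_\eta\,\|r(\cdot\mid H)-\rho\|_{\mathrm{TV}}<\varepsilon .$$

The construction uses a few hubs and many other nodes. The main point is that the uniform distribution makes the hub sets of the edges nearly nested.

*Proof.* Take hubs $1,\dots,k$ and a pool of $b$ further nodes, and put $m=b^k$. We let $b\to\infty$, with implied constants depending on $k$. Set $x_i=\rho(\{i,\dots,k\})^{1/2}$.

In this proof, $H$ is uniform among multisets of $m$ edges of dimension $k$ in which hub $i$ has degree $\lfloor x_im\rfloor$. The pool degrees are unconstrained. Conditionally on its full degree sequence, $H$ follows a vertex-labeled model. By averaging, it suffices to show that $\mathbb E\|r(\cdot\mid H)-\rho\|_{\mathrm{TV}}\to0$.

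For a set $S$ of hubs, let $n_S$ count the edges whose hub set is exactly $S$. There are $N_S=\binom b{k-|S|}$ possible edges of this type. A feasible vector $(n_S)$ therefore has probability proportional to
$$\prod_S\binom{N_S+n_S-1}{n_S}.$$

Let $S$ and $T$ be incomparable under inclusion, and put $I=S\cap T$. Consider the move that raises $n_S$ and $n_T$ by one and lowers $n_I$ and $n_{S\cup T}$ by one. It preserves $m$ and the hub degrees. The feasible vectors split into lines under this move, each parametrized by $u=\min(n_S,n_T)$.

Put $N'=\max(N_S,N_T)$ and $\alpha=(N_I-1)/m$. Then $N'=O(N_I/b)$ and $0<\alpha\le1$. Along a line, the ratio of the probabilities at $u+1$ and $u$ is at most
$$\Big(1+\frac{N'}{u+1}\Big)^2\frac{n_I}{n_I+N_I-1}\le\frac{e^{2N'/(u+1)}}{1+\alpha}.$$
This is at most $e^{-\alpha/4}$ once $u\ge8N'/\alpha$. Comparison with a geometric law gives
$$\mathbb E\min(n_S,n_T)=O(N'/\alpha)=O(m/b).\tag{7}$$

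There is only one law on hub sets that is supported on a chain and has marginals $x_i$. Indeed, the events $\{i\in S\}$ must be nested, which determines all their joint probabilities. This is the law of $\{i:U\le x_i\}$ for $U$ uniform on $[0,1]$. By (7) and compactness, $(n_S/m)$ converges to it in probability. Two independent sets from this law share at least $i$ hubs with probability $x_i^2$. Their intersection size thus has law $\rho$.

It remains to show that the pool contributes negligibly. Condition on $(n_S)$ and on the types of two edges sampled without replacement. If the types differ, the pool parts are independent and uniform. If both types are $S$, the two edges are drawn from a uniform multiset on $N_S$ objects. They then coincide with probability $2/(N_S+1)$, and otherwise form a uniform pair of distinct objects. Whenever the pool part is nonempty, $N_S\ge b$. In all cases, the two edges share a pool node with probability $O(1/b)$. ∎

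## 5. A Threshold for Agreement

We remain in the $k$-uniform case and define
$$\delta=k-\lambda=\sum_v\frac{d_v(m-d_v)}{m(m-1)} .$$
This is the average of $|\Delta\setminus\Gamma|$ over pairs of edges in any hypergraph with the given degrees. Logarithms are natural.

**Theorem 5.** *(a) For each $\varepsilon>0$ there are $c>0$ and $m_0$ with the following property. For any $k$-uniform degree sequence with $m\ge m_0$ and $\delta\ge(1+\varepsilon)\log m$, parallel edges occur with probability at most $e^{-c\delta}$ under each model, and*
$$\|\mu-\eta\|_{\mathrm{TV}}\le e^{-c\delta}.$$

*(b) For each $\beta\in(0,1)$ there are $k$-uniform degree sequences, with $k=k(m)$ and $\delta\sim\beta\log m$, for which $\|\mu-\eta\|_{\mathrm{TV}}\to1$. The largest edge multiplicity, divided by $m$, tends in probability to $1-\beta$ under $\eta$ and to $0$ under $\mu$.*

To prove (a), we bound the probability that a given permutation of the columns fixes $X$. Write $p_v=d_v/m$ and
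$$\iota=\sum_vp_v(1-p_v)=(1-1/m)\,\delta .$$
Let $\mathbb P_0$ be the law under which the rows are independent and uniform with sums $d_v$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that every event $E$ satisfies $\mathbb P(E)\le(C_0\sqrt{1+\iota})^m\,\mathbb P_0(E)$.*

*Proof.* The law $\mathbb P$ is $\mathbb P_0$ conditioned on all column sums being $k$. We bound the probability of this event from below.

Under $\mathbb P_0$, each column sum has mean $k$ and variance $\iota$. With probability at least $\frac12$, the vector of deviations therefore has squared norm at most $2m\iota$. The number of such integer vectors is at most
$$e^{2m}\Big(\sum_{z\in\mathbb Z}e^{-z^2/(1+\iota)}\Big)^m\le\big(3e^2\sqrt{1+\iota}\big)^m .$$
The zero vector is a most likely one. To see this, note that for any choice of the other column sums, the polynomial (2) is zero or is symmetric, homogeneous and stable. Its coefficients are therefore symmetric and unimodal. So moving two column sums toward each other never decreases the number of matrices. ∎

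**Lemma 3.** *Let $\tau$ be a permutation of $M$ points that moves exactly $s\ge2$ of them. Let $f$ be the probability that a uniform $d$-subset is $\tau$-invariant, and put $p=d/M$ and $q=1-p$. Given $\varepsilon\in(0,1)$, the bound $f\le e^{-(1-\varepsilon)spq}$ holds in each of these cases:*

*(i) $M=Ls$, where $L$ is large in terms of $\varepsilon$;*

*(ii) $M\le Ls$, where $M$ is large in terms of $\varepsilon$ and $L$.*

*Proof.* By complementation we may assume that $0<p\le\frac12$. Products below run over the nontrivial cycles of $\tau$, whose lengths are denoted by $c$. We use $x^c+y^c\le(x^2+y^2)^{c/2}$ for $x,y\ge0$ and $c\ge2$.

(i) The subset meets the support of $\tau$ in a given $i$-set with probability
$$\binom{M-s}{d-i}\Big/\binom Md\le q^sx^i,\qquad x=\frac p{q-1/L}.$$
Summing over unions of cycles gives
$$f\le q^s\prod(1+x^c)\le(q^2+q^2x^2)^{s/2}=\big(1-2pq+O(p^2/L)\big)^{s/2},$$
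which proves the claim.

(ii) Include each point independently with probability $p$. The resulting set has size $d$ with probability at least a constant times $d^{-1/2}$. Hence
$$f\le O(\sqrt d)\prod(p^c+q^c)\le O(\sqrt d)\,e^{-spq}.$$
Since $spq\ge d/(2L)$, this suffices when $d\ge d_0(\varepsilon,L)$.

Suppose that $d<d_0$. An invariant set either misses the support or contains two distinct points $a$ and $\tau(a)$. Thus $f\le e^{-sp}+d_0^2/(M-1)$. Since $1/L\le sp\le d_0$, the claim follows for large $M$. ∎

Lemma 2 is too costly when $\tau$ moves few columns. In that case we will apply it to a small block of columns, and we need that block to inherit the parameter $\iota$.

**Lemma 4.** *Let $s\ge2$, and let $B$ be a set of $M=Ls$ columns. Let $x_v$ be the fraction of these columns that contain $v$, and put $\iota_B=\sum_vx_v(1-x_v)$. If $L$ is large in terms of $\varepsilon>0$, then*
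$$\mathbb Ee^{-s\iota_B}\le e^{-(1-\varepsilon)s\iota}.$$

*Proof.* We first claim that, for any set $B$ and any nonnegative functions $f_v$ that are monotone in a common direction,
$$\mathbb E\prod_vf_v(x_v)\le\prod_v\mathbb Ef_v(x_v).\tag{8}$$
Condition on one column $a\in B$ and use induction on $|B|$. This bounds the conditional expectation by $\prod_v\mathbb E[f_v(x_v)\mid\Delta_a]$. By Lemma 1, the factor indexed by $v$ depends only on $X_{va}$ and is monotone in the same direction as $f_v$. Negative association of column $a$ then gives (8).

Set $y_v=x_v$ if $p_v\le\frac12$, and $y_v=1-x_v$ otherwise. Then $\iota_B=\sum_v(y_v-y_v^2)$. Split this sum into linear and quadratic terms within each of the two classes of nodes. Hölder's inequality, followed by (8) for each of the four parts, yields
$$\mathbb Ee^{-s\iota_B}\le\prod_v\big(\mathbb Ee^{-4sy_v}\;\mathbb Ee^{4sy_v^2}\big)^{1/4}.\tag{9}$$

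Each $My_v$ is hypergeometric, and both functions in (9) are convex. The expectation of a convex function of a sample sum can only increase if we sample with replacement [14, Theorem 4]. We may therefore replace $y_v$ by $y$, where $My\sim\mathrm{Bin}(M,p)$ and $p=\min(p_v,1-p_v)$.

We use $\mathbb Ee^{ty}\le\exp(Mp(e^{t/M}-1))$. This first gives
$$\mathbb Ee^{-4sy}\le e^{-4sp(1-2/L)} .$$
Next, put $\kappa=L^{-1/4}$. Size-biasing and Hoeffding's inequality give
$$\mathbb P(y>p+\kappa)\le\frac p\kappa\,\mathbb P\big(1+\mathrm{Bin}(M-1,p)>M(p+\kappa)\big)\le\frac p\kappa\,e^{-s\sqrt L/2}.$$
For large $L$, this is at most $\kappa pe^{-4s}$. Hence
$$\mathbb Ee^{4sy^2}\le\mathbb Ee^{4s(p+\kappa)y}+\kappa p\le e^{4sp(p+O(\kappa))}.$$
The factor indexed by $v$ in (9) is thus at most $e^{-sp(1-p-O(\kappa))}$. Since $1-p\ge\frac12$, the lemma follows. ∎

*Proof of Theorem 5.* (a) Fix $\varepsilon'\in(0,\frac14)$ so small that
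$$c:=1-4\varepsilon'-\frac1{1+\varepsilon}>0 .$$
Choose an integer $L$ large enough for Lemmas 3(i) and 4 with parameter $\varepsilon'$. There is a constant $C_1$, depending only on $\varepsilon$, such that $(C_0\sqrt{1+x})^L\le C_1e^{\varepsilon'x}$ for all $x\ge0$.

Let $\tau$ move exactly $s\ge2$ columns. If $m\le Ls$, then Lemmas 2 and 3(ii) give, for large $m$,
$$\mathbb P(\tau X=X)\le C_1^se^{-(1-2\varepsilon')s\iota}.$$
If $m>Ls$, choose a set $B$ of $Ls$ columns containing the support of $\tau$, and condition on the other columns. The block is a uniform matrix with row sums $Lsx_v$ and column sums $k$. Apply Lemmas 2 and 3(i) to it, and then use Jensen's inequality and Lemma 4:
$$\mathbb P(\tau X=X)\le C_1^s\,\mathbb Ee^{-(1-2\varepsilon')s\iota_B}\le C_1^se^{-(1-3\varepsilon')s\iota}.$$
In both cases the probability is at most $e^{-(1-4\varepsilon')s\delta}$ once $m$ is large.

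Let $G(X)$ be the number of column permutations that fix $X$. At most $m^s\le e^{s\delta/(1+\varepsilon)}$ permutations move exactly $s$ columns. Therefore
$$\zeta:=\mathbb EG(X)-1\le\sum_{s\ge2}e^{-cs\delta}\le\tfrac12e^{-c\delta}$$
for large $m$. A hypergraph corresponds to $m!/G$ matrices, so $\eta$ has density $G/\mathbb EG$ with respect to $\mu$. Parallel edges occur exactly when $G\ge2$. This event has probability at most $\zeta$ under $\mu$ and at most $2\zeta$ under $\eta$. The two models agree conditionally on its complement, so their distance is at most $2\zeta$.

(b) Let $k=\lfloor\frac\beta2m\log m\rfloor$. Take a set $W$ of $k$ nodes of degree $m-1$, and $k$ further nodes of degree $1$. Then $\delta=2k/m\sim\beta\log m$.

Each edge is obtained from $W$ by removing some nodes and inserting equally many nodes of degree $1$. Each node is removed or inserted exactly once. In particular, the edges other than $W$ are distinct. The number of hypergraphs with exactly $u$ such edges is
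$$h_u=\frac1{u!}\sum_{\substack{a_1+\dots+a_u=k\\a_i\ge1}}\binom k{a_1,\dots,a_u}^2,\qquad1\le u\le m .$$

The sum is at most $u^{2k}$. For large $m$ we have $u\le k$, so the largest multinomial coefficient has all parts positive. That coefficient is at least $u^k/\binom{k+m}m$, and $\log\binom{k+m}m=O(m\log\log m)$. Also $\log u!=u\log m+O(m)$.

Put $x=u/m$ and $\beta_m=2k/(m\log m)$, so that $\beta_m\to\beta$. Uniformly in $u$,
$$\log h_u=2k\log m+m\log m\,\big(\beta_m\log x-x+o(1)\big).$$
The function $\beta\log x-x$ has its unique maximum at $x=\beta$. Hence $u/m\to\beta$ in probability under $\eta$.

Under $\mu$, the weight $h_u$ is multiplied by $m!/(m-u)!=\exp(u\log m+O(m))$. This cancels the term $-x$, so $u/m\to1$ in probability. The edge $W$ has multiplicity $m-u$, which completes the proof. ∎

Formula (4) gives $\sigma_0^2\le\delta/2$. Under the hypotheses of Theorem 5(a), the Gaussian approximation of Theorem 3 therefore holds for the vertex-labeled null profile too, with an error of the same order. In the example of part (b), the profile itself distinguishes the models. Its mass at $j=k$ tends to $(1-\beta)^2$ under $\eta$ and to $0$ under $\mu$.

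## 6. Discussion

The two configuration models fix the same data, but they differ in what they can explain. Under stub-labeling, each conditional null profile has a constrained shape for every degree sequence. Under vertex-labeling, no shape can be dismissed without examining the degrees.

Two qualifications matter in applications. First, when dimensions vary, the marginal profile is a mixture of conditional profiles, and mixtures need not preserve log-concavity. Theorem 1 should be applied to one pair of dimensions at a time. Second, the threshold in Theorem 5 is sharp in the worst case. It does not assert that the models differ for every sequence with $\delta<\log m$.

Several questions remain. We do not know whether the roots in Theorem 1(b) are always real, which would make $J$ a sum of independent Bernoulli variables. We have no closed forms for $\lambda$ and $\sigma^2$ when dimensions vary, and no version of Theorem 5 in that setting. Finally, the proof of Theorem 4 uses $m=b^k$ edges and selects the pool degrees by averaging. It would be useful to know how few edges suffice to approximate a given profile.
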